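# Optimal Recovery of Sparse Representations in Bounded Noise by Corrected Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $b=Ax_o+e$, where the real matrix $A$ has unit columns and mutual coherence at most $M$, the vector $x_o$ has at most $p$ nonzero entries, and $\|e\|_2\le\epsilon$. Suppose that $M$, $p$, $\epsilon$ are known and that $\Delta=1-(2p-1)M>0$. The coherence conditions available for $\ell_1$-penalized least squares and for greedy pursuit guarantee the support of $x_o$ when its nonzero entries exceed a level of order $\epsilon/\Delta$. We show that a single penalized problem, followed by one linear correction and a threshold, never reports a false component and finds every component larger than $2\epsilon\sqrt{(1+M/\Delta)/(1+M)}$. This level is below $2\sqrt2\,\epsilon$ for all $p\le1/(2M)$, where the earlier levels can exceed $2p\epsilon$.**

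**In the worst case over such dictionaries, no method can lower this level, and the corrected solution has exactly the minimax $\ell_\infty$ error. If complete recovery is required only when all nonzero entries are large, the optimal worst-case level is attained by polynomially many convex quadratic programs, again for all $\Delta>0$.**

***Index Terms*—Basis pursuit denoising, bounded noise, debiasing, minimax error, mutual coherence, quadratic program, support recovery.**

## I. Introduction

A signal that is a combination of a few columns of a redundant dictionary $A$ can often be decomposed without a combinatorial search. If the columns have unit norm and mutual coherence $M$, minimizing the $\ell_1$ norm recovers every representation $x_o$ with at most $p$ terms, provided that [1]–[3]

$$\Delta=1-(2p-1)M>0. \tag{1}$$

When $b=Ax_o+e$ with $\|e\|_2\le\epsilon$, the usual replacement is

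$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0, \tag{QP}$$

also called the Lasso. Let $x_m$ be the smallest magnitude of a nonzero entry of $x_o$. Fuchs [4, Theorem 4] proved two properties of (QP) for $p\le1/(2M)$ and a suitable $h$. The optimum contains no false component, and it has the signs of $x_o$ if

$$x_m>\left(\frac1{1+M-pM}+\frac1\Delta\right)\epsilon. \tag{2}$$

Tropp's analysis [5] gives a level of the same order on the whole range (1). Orthogonal matching pursuit (OMP) succeeds if $x_m>2\epsilon/\Delta$ [6], [7]. At $p=1/(2M)$, these conditions ask each component to be of order $p$ times the norm of the entire noise vector.

We show that this requirement can be removed at almost no computational cost. From an optimum $x(h)$ of (QP), form

$$y(h)=x(h)+\frac1{1+M}A^T\big(b-Ax(h)\big). \tag{3}$$

Corrections of this type are known in statistics as debiasing [8], [9]. Our main finding is that, under (1) and for an explicit $h$,

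$$\|y(h)-x_o\|_\infty\le\delta:=\epsilon\sqrt{\frac{1+M/\Delta}{1+M}}, \tag{4}$$

and that no estimator satisfies a smaller bound on all dictionaries of coherence $M$. Thresholding $y(h)$ then yields both conclusions of Fuchs's theorem with $2\delta$ in place of the level (2). It also detects each large component when other components are small.

Section II fixes the model and Section III collects elementary facts. Section IV analyzes the optimum of (QP) before and after correction. Section V contains the recovery theorems. Comparisons with earlier work and two extensions are given in Section VI.

## II. Problem Formulation

### A. Model and Notation

Throughout, $0<M<1$, $\epsilon>0$, and the integer $p\ge1$ are known and satisfy (1). The real $(n,m)$-matrix $A$ has unit columns $a_j$, with $|a_i^Ta_j|\le M$ for $i\ne j$. We observe

$$b=Ax_o+e,\qquad \|x_o\|_0\le p,\qquad \|e\|_2\le\epsilon.$$

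Condition (1) cannot be relaxed, even without noise [10]. Indeed, the $2p$ unit vectors of a regular simplex have coherence $1/(2p-1)$ and sum to zero.

We use the abbreviations

$$N=1+\frac1M,\qquad g=N-2p=\frac\Delta M,\qquad \nu=\frac{\epsilon}{\sqrt{1+M}},\qquad \rho(k,\gamma)=\sqrt{\frac1k+\frac1\gamma}.$$

Thus (1) reads $g>0$, the hypothesis of [4] reads $g\ge1$, and $\delta=\nu\rho(1,g)$. A subscript $K$ restricts a vector, or the columns of a matrix, to the index set $K$. We set $\operatorname{sign}(0)=0$ and write $\mathbf 1$ for a vector of ones.

### B. Recovery Requirements

An *explanation* of $b$ is a vector $x$ with $\|x\|_0\le p$ and $\|b-Ax\|_2\le\epsilon$. Any explanation could be the true $x_o$. It is *$\tau$-strong* if all its nonzero entries exceed $\tau$ in magnitude.

A *rule* maps $(A,b)$ to a pattern $\sigma\in\{-1,0,1\}^m$. It is *safe* if, for all $x_o$ and $e$ in the model, $\sigma_i\ne0$ implies $\sigma_i=\operatorname{sign}(x_{o,i})$. Safety corresponds to the first conclusion of Fuchs's theorem, with correct signs required as well. The second conclusion is that $\sigma=\operatorname{sign}(x_o)$ when $x_m$ exceeds a stated level.

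## III. Preliminary Results

### A. Optimality Conditions and Projections

A vector $x$ minimizes (QP) if and only if

$$A^T(b-Ax)=hu,\qquad \|u\|_\infty\le1,\qquad u_i=\operatorname{sign}(x_i)\ \text{ when }x_i\neq0. \tag{5}$$

If there are several optima, $x(h)$ may be any of them.

Say that a matrix $B$ is *of class $L$* if every entry of $B^TB-I$, including the diagonal, has magnitude at most $1/L$. The second assertion below is a form of the projected coherence bounds in [11], [12].

*Lemma 1:* The matrix $A/\sqrt{1+M}$ is of class $N$. Let $P_j=I-a_ja_j^T$, and let $A^{(j)}$ have the columns $P_ja_i$, $i\ne j$. Then $A^{(j)}/\sqrt{1+M}$ is of class $N-1$.

*Proof:* The entries of $A^TA-(1+M)I$ have magnitude at most $M$, and $M/(1+M)=1/N$. Projection changes entry $(i,l)$ by $(a_i^Ta_j)(a_l^Ta_j)$, of magnitude at most $M^2$. Finally, $(M+M^2)/(1+M)=1/(N-1)$. □

### B. Separation and an Extremal Dictionary

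The matrix $(1+M)I-M\mathbf 1\mathbf 1^T$ of order $2p$ has smallest eigenvalue $\Delta>0$, so it is the Gram matrix of $2p$ unit vectors. Append, in an orthogonal space $\mathbb R^l$ with $l\ge1/M$, the $l+1$ unit vectors of a regular simplex. This gives a redundant dictionary $A_*$ of coherence exactly $M$. Equiangular examples of this kind are standard [10], [11].

*Lemma 2:*

1) Let $\|z\|_0\le s<N$, and let $T$ consist of $d\ge1$ indices in the support of $z$. Then

$$\frac{\|z_T\|_1}{d}\le\frac{\|Az\|_2}{\sqrt{1+M}}\,\rho(d,N-s).$$

2) For integers $1\le d\le s\le2p$, let $z^{d,s}$ have its first $d$ entries equal to $a=2\nu\rho(d,N-s)$, its next $s-d$ entries equal to $ad/(N-s+d)$, and all others zero. Then $\|A_*z^{d,s}\|_2=2\epsilon$.

*Proof:* Put $\mu=\|z\|_1/N$ and $\alpha=\|z_T\|_1/d$. By Lemma 1,

$$\begin{aligned}
\frac{\|Az\|_2^2}{1+M}&\ge\|z\|_2^2-N\mu^2=\sum_{z_i\ne0}(|z_i|-\mu)^2+(N-\|z\|_0)\mu^2\\
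&\ge d(\alpha-\mu)^2+(N-s)\mu^2\ \ge\ \frac{\alpha^2}{\rho(d,N-s)^2}.
\end{aligned}$$

The last step minimizes over $\mu$. For $A_*$ and $z^{d,s}$ we have $\alpha=a$ and $\mu=ad/(N-s+d)$, and each step is an equality. □

In particular, any $2p$ or fewer columns of $A$ are independent. Part 2 will be used in the classical two-point argument of optimal recovery [13]: if $z^{d,s}=x-x'$ with $\|x\|_0,\|x'\|_0\le p$, then both $x$ and $x'$ explain

$$b=A_*(x+x')/2. \tag{6}$$

## IV. Behavior of the Optimum Before and After Correction

### A. The Uncorrected Optimum

We first find the best constants in Fuchs's theorem for (QP) itself. The sufficiency proof refines the argument of [4], [5]. Put

$$\theta=\frac p{p+g},\qquad h_*=\epsilon\,\frac{\sqrt{1-M\theta}}{1-\theta},\qquad t(h)=\frac h{M(p+g)}+\nu\rho(1,p+g).$$

*Proposition 1:*

1) If $h>h_*$, the optimum of (QP) is unique and its support is contained in that of $x_o$. If also $x_m>t(h)$, it has the signs of $x_o$.

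2) On $A_*$, the inclusion can fail for every $h<h_*$. For every $h>0$, sign recovery can fail with $x_m=t(h)$.

3) On $A_*$, there are $x_o$ and $e$ with $x_m=\epsilon\sqrt{1-M\theta}/\Delta$ for which no $h>0$ recovers the signs.

*Proof:* Let $S$ be the support of $x_o$. Put $G=A_S^TA_S$ and $A_S^+=G^{-1}A_S^T$, and let $\perp$ denote projection orthogonal to the range of $A_S$. The minimizer of (QP) among vectors supported on $S$, and its residual, are

$$\bar x=x_{o,S}+A_S^+e-hG^{-1}\bar u,\qquad r=e^\perp+hA_SG^{-1}\bar u, \tag{7}$$

where $\bar u$ is a subgradient of the $\ell_1$ norm at $\bar x$. By diagonal dominance, the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms of $G^{-1}$ are at most $1/(1-(p-1)M)=1/(M(p+g))$.

For $j\notin S$, let $c=A_S^+a_j$ and $v=\|c\|_1$. Then $v\le\theta$, and $c^TGc\ge\kappa v^2$ with $\kappa=M(p+g)/p\le1$. Since $\|a_j^\perp\|_2^2=1-c^TGc$,

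$$|a_j^Tr|\le\epsilon\sqrt{1-\kappa v^2}+hv.$$

The function $\sqrt{1-\kappa v^2}/(1-v)$ increases on $[0,1)$, because its derivative has the sign of $1-\kappa v$. Also $\kappa\theta^2=M\theta$. Hence $|a_j^Tr|\le h_*(1-v)+hv<h$.

By (5), the restricted minimizer is an optimum. All optima have the same residual, so they vanish outside $S$ and coincide. Lemma 2 gives $\|A_S^+e\|_\infty\le\nu\rho(1,p+g)$, so $\|\bar x-x_{o,S}\|_\infty\le t(h)$. This proves 1).

Now use $A_*$, with $S=\{1,\dots,p\}$ and $x_{o,S}=x_m\mathbf 1$. Here $G\mathbf 1=M(p+g)\mathbf 1$ and $\|a_{p+1}^\perp\|_2^2=1-M\theta$. Take $e=-\epsilon a_{p+1}^\perp/\|a_{p+1}^\perp\|_2$. The vector $\bar x$ is positive exactly when $h<x_mM(p+g)$. In that case

$$|a_{p+1}^Tr|=\epsilon\sqrt{1-M\theta}+h\theta,$$

which violates (5) if $h<h_*$. Taking $x_m$ large proves the first claim of 2). Moreover, sign recovery requires $h_*\le h<x_mM(p+g)$. This is impossible for the value of $x_m$ in 3).

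Finally, take $e=-A_*z^{1,p}/2$ and $x_m=t(h)$. Sign recovery would give $\bar u=\mathbf 1$ in (7), hence $\bar x_1=0$, a contradiction. □

Thus no choice of $h$, even one made with knowledge of $x_o$, removes the factor $1/\Delta$.

### B. The Corrected Optimum

The next inequality is the main step. It is stated for an arbitrary vector $x_o$.

*Lemma 3:* Let $B$ be of class $L$, let $c=Bx_o+w$, and let $\hat x$ minimize $\frac12\|Bx-c\|_2^2+\eta\|x\|_1$, where $\eta>0$. Put $y=\hat x+B^T(c-B\hat x)$. Suppose that $D>0$ satisfies

$$D+\sum_i\min\{2\eta,|x_{o,i}|\}\le\eta L. \tag{8}$$

Then, for every $k\ge1$ and every set $K$ of at most $k$ indices,

$$\frac{\|(y-x_o)_K\|_2}{\sqrt k}\le\eta+\frac Dk+\frac{\|w\|_2^2}{4D}. \tag{9}$$

*Proof:* Write $E=B^TB-I$, $z=\hat x-x_o$, and $q=y-x_o$. Since $w=(c-B\hat x)+Bz$,

$$B^Tw=q+Ez.$$

For any vector $\zeta$, expanding $\|w/2-B\zeta\|_2^2\ge0$ therefore gives

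$$\tfrac14\|w\|_2^2\ge\zeta^T(q-\zeta)+\zeta^TE(z-\zeta). \tag{10}$$

We will choose $\zeta$ within $\ell_1$ distance $\eta L$ of $z$, so that the last term can be bounded one coordinate at a time.

Let $C(t)=\max\{-\eta,\min\{\eta,t\}\}$. The optimality conditions give $y=\hat x+\eta u$ with $u$ a subgradient at $\hat x$. Hence $C(y_i)=\eta u_i$ and $z_i=q_i-C(q_i+x_{o,i})$. The function $C$ is $1$-Lipschitz with values in $[-\eta,\eta]$, so

$$\big|z_i-\big(q_i-C(q_i)\big)\big|\le\min\{2\eta,|x_{o,i}|\}. \tag{11}$$

Let $R=\|q_K\|_2$, which we may assume positive. For $i\in K$, put $\omega_i=D|q_i|/(R\sqrt k)$. Then

$$\sum_{K}\omega_i\le D,\qquad \sum_K\omega_i|q_i|=\frac{DR}{\sqrt k},\qquad \sum_K\omega_i^2=\frac{D^2}k. \tag{12}$$

Let $K'=\{i\in K:|q_i|>\eta+\omega_i\}$, and define

$$\zeta_i=\begin{cases}q_i-C(q_i)-\omega_i\operatorname{sign}(q_i),& i\in K',\\ q_i-C(q_i),& i\notin K'.\end{cases}$$

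By (8), (11) and (12), $\|z-\zeta\|_1\le\eta L$. Thus $\|E(z-\zeta)\|_\infty\le\eta$, and (10) yields

$$\tfrac14\|w\|_2^2\ge\sum_i\big[\zeta_i(q_i-\zeta_i)-\eta|\zeta_i|\big].$$

For $i\notin K'$, either $\zeta_i=0$ or $q_i-\zeta_i=\eta\operatorname{sign}(\zeta_i)$, so the summand vanishes. For $i\in K'$, the summand equals $\omega_i(|q_i|-\eta-\omega_i)$. This expression is nonpositive on $K\setminus K'$. Consequently,

$$\tfrac14\|w\|_2^2\ge\sum_{i\in K}\omega_i(|q_i|-\eta-\omega_i)\ge\frac{DR}{\sqrt k}-\eta D-\frac{D^2}k.$$

Dividing by $D$ gives (9). □

Suppose now that $\|x_o\|_0\le s$, $\gamma=L-2s>0$, and $\|w\|_2\le\nu$. Then $D=\eta\gamma$ satisfies (8). The choice $\eta=\nu/(2\gamma\rho(k,\gamma))$ turns (9) into

$$\|(y-x_o)_K\|_2\le\sqrt k\,\nu\rho(k,\gamma). \tag{13}$$

Dividing the dictionary and the data by $\sqrt{1+M}$ puts (QP) in the form of Lemma 3, with $\eta=h/(1+M)$ and with $y$ equal to (3). We therefore define

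$$h_{k,\gamma}=\frac{\epsilon\sqrt{1+M}}{2\gamma\rho(k,\gamma)}.$$

## V. Recovery Properties of the Corrected Program

### A. Recovery With One Quadratic Program

*Theorem 1:* Under the assumptions of Section II, for every integer $k\ge1$,

$$\max_{|K|\le k}\big\|\big(y(h_{k,g})-x_o\big)_K\big\|_2\le\epsilon\sqrt{\frac{1+kM/\Delta}{1+M}}. \tag{14}$$

For $1\le k\le2p$, every estimator has worst-case error at least this large on $A_*$, in the same norm. The case $k=1$ is (4).

*Proof:* Apply (13) with $L=N$ and $s=p$. The right side of (14) is $\sqrt k\,\nu\rho(k,g)$.

For the converse, split the support of $z^{k,2p}$ into two halves to write $z^{k,2p}=x-x'$ with $\|x\|_0=\|x'\|_0=p$. Both vectors explain (6). Their distance on the first $k$ coordinates is $2\sqrt k\,\nu\rho(k,g)$, so any estimate is at least half this distance from one of them. □

*Theorem 2:* Under the assumptions of Section II, let $y=y(h_{1,g})$. Set $\sigma_i=\operatorname{sign}(y_i)$ if $|y_i|>\delta$, and $\sigma_i=0$ otherwise.

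1) This rule is safe.

2) It reports every component with $|x_{o,i}|>2\delta$, whatever the sizes of the others. In particular, $\sigma=\operatorname{sign}(x_o)$ if $x_m>2\delta$.

3) On $A_*$, no rule that always avoids false indices reports every component with $|x_{o,i}|\ge2\delta$.

*Proof:* Parts 1) and 2) follow from (4). For 3), split $z^{1,2p}=x-x'$ as above, with $x_1=2\delta$ and $x'_1=0$. Given the observation (6), the rule cannot report index 1, because $x'$ may be the true vector. It therefore misses that component of $x$. □

### B. Recovery When All Components Are Large

A lower level is possible if complete recovery is required only when $x_m$ is large. Define

$$\tau_1=2\nu\max\{\rho(1,p+g),\ \rho(2p,g)\},\qquad \tau_2=2\nu\max\{\rho(1,p+g-1),\ \rho(p,g)\}.$$

Then $\tau_1\le\tau_2\le2\delta$. Lemma 2 shows by elementary means that these are the levels at which an exhaustive search succeeds. Our aim is to reach them without that search.

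*Lemma 4:* Let $x$ and $x'$ explain the same $b$.

1) If both are $\tau_1$-strong, then $\operatorname{sign}(x)=\operatorname{sign}(x')$.

2) If $x$ is $\tau_2$-strong, then $x'$ has the signs of $x$ on the support of $x$.

*Proof:* Put $z=x-x'$, so that $\|Az\|_2\le2\epsilon$.

For 1), suppose that the signs differ on a set $T$ of $d\ge1$ indices. Then $|z_i|>\tau_1$ on $T$. If $l$ indices carry a common nonzero sign, then $2l+d\le2p$, so $\|z\|_0\le l+d\le p+\lfloor d/2\rfloor$. For $d=1$, Lemma 2 gives $\tau_1<2\nu\rho(1,p+g)$, a contradiction. For $2\le d\le2p$, it gives

$$\Big(\frac{\tau_1}{2\nu}\Big)^2<\phi(d):=\frac1d+\frac1{p+g-d/2}.$$

The function $\phi$ is convex and $\phi(2p)=\rho(2p,g)^2$. If $p\ge2$, then also $\phi(2)\le\rho(1,p+g)^2$. This again contradicts the definition of $\tau_1$.

For 2), suppose that $T=\{i:x_i\ne0,\ x_ix'_i\le0\}$ has $d\ge1$ elements. Then $d\le p$, $\|z\|_0\le p+d$, and $|z_i|>\tau_2$ on $T$. Lemma 2 gives

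$$\Big(\frac{\tau_2}{2\nu}\Big)^2<\frac1d+\frac1{p+g-d}.$$

By convexity, the right side is largest at $d=1$ or $d=p$, a contradiction. □

We next construct a short list $\mathcal L$ of patterns, starting with the zero pattern. For each $j=1,\dots,m$:

1) Solve (QP) with dictionary $A^{(j)}$, data $P_jb$, and $h=h_{2,g+1}$. Apply (3), with this dictionary and these data, to obtain $y^{(j)}$.

2) For each $l=0,\dots,\min(p,m)-1$, keep the signs of the $l$ entries of $y^{(j)}$ of largest magnitude, breaking ties arbitrarily, and set the others to zero. Add to $\mathcal L$ the two patterns obtained by putting $+1$ or $-1$ at position $j$.

The list has at most $2mp+1$ members.

*Lemma 5:* The list $\mathcal L$ contains the sign pattern of every $\tau_1$-strong explanation of $b$.

*Proof:* Let $x\ne0$ be such an explanation, and let $j$ belong to its support. Deleting entry $j$ leaves a vector with at most $p-1$ nonzero entries that represents $P_jb$ in $A^{(j)}$ with error at most $\epsilon$. By Lemma 1, (13) applies with $k=2$ and

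$$\gamma=(N-1)-2(p-1)=g+1.$$

Hence the errors $|y_i^{(j)}-x_i|$, summed over any one or two indices, total at most $2\nu\rho(2,g+1)$.

This quantity is at most $\tau_1$. Indeed,

$$\frac12+\frac1{g+1}\le1\quad\text{if }g\ge1,\qquad\qquad \frac12+\frac1{g+1}\le\frac1g\quad\text{if }0<g\le1.$$

It follows that, for each $i\ne j$ in the support of $x$, the number $\operatorname{sign}(x_i)y_i^{(j)}$ is positive and exceeds $|y_{i'}^{(j)}|$ for every $i'$ outside the support. The choice $l=\|x\|_0-1$ produces $\operatorname{sign}(x)$. □

For $g\ge2$ we have $\rho(2,g)\le1$. The same proof then shows that it suffices to sort the single vector $y(h_{2,g})$, with no projection.

Say that a pattern $\sigma\in\mathcal L$ *passes at level $\tau$* if it is the sign pattern of a $\tau$-strong explanation. The zero pattern passes exactly when $\|b\|_2\le\epsilon$. For a pattern with nonempty support $K$, solve the strictly convex program

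$$\min_v\ \|b-A_Kv\|_2^2\quad\text{subject to}\quad\sigma_iv_i\ge\tau,\quad i\in K.$$

The pattern passes exactly when the minimum is below $\epsilon^2$, or equals $\epsilon^2$ and the unique minimizer satisfies every constraint strictly.

The rule $\mathcal R(\tau)$ returns the first pattern of $\mathcal L$ that passes. If there is none, it returns the pattern of Theorem 2. It solves at most $(2p+1)m+1$ convex quadratic programs.

*Theorem 3:* Under the assumptions of Section II:

1) The rule $\mathcal R(\tau_1)$ returns $\operatorname{sign}(x_o)$ whenever $x_o$ is $\tau_1$-strong. On $A_*$, no rule recovers the support of every $x_o$ whose nonzero magnitudes are at least $\tau_1$.

2) The rule $\mathcal R(\tau_2)$ is safe, and it returns $\operatorname{sign}(x_o)$ whenever $x_o$ is $\tau_2$-strong. On $A_*$, no rule that always avoids false indices recovers the support of every $x_o$ whose nonzero magnitudes are at least $\tau_2$.

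*Proof:* Let $\tau\in\{\tau_1,\tau_2\}$ and let $x_o$ be $\tau$-strong. Its pattern belongs to $\mathcal L$ by Lemma 5, and it passes. By the first part of Lemma 4, no other pattern passes. For arbitrary $x_o$, the safety of $\mathcal R(\tau_2)$ follows from the second part of Lemma 4 if some pattern passes, and from Theorem 2 otherwise.

For the converses, let $a$ denote the first entry of the vector $z^{d,s}$ in use.

For 1), consider two constructions. In the first, split $z^{2p,2p}=x-x'$ into halves, so that $a=2\nu\rho(2p,g)$. In the second, let $x'$ equal $a$ at positions $2,\dots,p$ and zero elsewhere, and put $x=x'+z^{1,p}$, so that $a=2\nu\rho(1,p+g)$. In both cases $x$ and $x'$ explain (6), have different supports, and have nonzero magnitudes at least $a$. One of the two values of $a$ is $\tau_1$.

For 2), take $z=z^{p,2p}$ or $z=z^{1,p+1}$, whichever has $a=\tau_2$. Let $x$ equal $a$ at positions $1,\dots,p$ and zero elsewhere, and put $x'=x-z$. Then $\|x'\|_0\le p$ and $x_1'=0$. Given (6), the rule cannot report index 1, so it fails on $x$. □

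Thus $\tau_2$ is the lowest level, in terms of $M$, $p$ and $\epsilon$, at which any method can deliver both conclusions of Fuchs's theorem, and $\mathcal R(\tau_2)$ delivers them.

## VI. Conclusion

### A. Summary

Reading the support directly from the optimum of (QP) requires components of order $\epsilon/\Delta$ in the worst case. After the correction (3), the same program attains the minimax coordinatewise error throughout the range (1).

The following table gives the sufficient levels for $x_m/\epsilon$ when $M=0.01$, rounded.

| $p$ | OMP [6], [7] | Fuchs (2) | Theorem 2, $2\delta$ | Theorem 3, $\tau_2$ |
|---|---|---|---|---|
| 25 | 3.92 | 3.28 | 2.01 | 2.003 |
| 45 | 18.18 | 10.88 | 2.08 | 2.008 |
| 50 | 200 | 101.96 | 2.81 | 2.010 |

All optimality statements concern the worst dictionary of coherence at most $M$, with no restriction on its dimensions. A particular dictionary may allow lower levels.

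### B. Relation to Other Methods and Results

The level $2\delta$ is always strictly below that of (2). By the arithmetic–geometric mean inequality, the latter is at least $2\epsilon(N-1)/\sqrt{g(p+g)}$. Its squared ratio to $2\delta$ is therefore at least

$$\frac{N(N-1)}{(p+g)(g+1)}>1.$$

The OMP level $2\epsilon/\Delta$ is larger still. Herzet, Drémeau and Soussen [12] relax the OMP condition for coefficients that decay, but for equal magnitudes their Theorem 4 gives the same level. Tropp's conditions [5] can use properties of the individual support. Proposition 1 shows that any consequence of them for sign recovery by (QP), stated in terms of $M$ and $p$ alone, must retain the factor $1/\Delta$.

Supports can also be obtained by thresholding a stable estimate. Cai, Wang and Xu [10] prove an $\ell_2$ error of order $\epsilon/\Delta$ for constrained $\ell_1$ minimization under (1). The bounds of [14] for (QP) also contain $1/\Delta$. Combining the bound of [10] with a correction like (3) gives a coordinatewise error $\epsilon(1+O(\sqrt M/\Delta))$. This has the right leading term for fixed $\Delta$ and small $M$. At $p=1/(2M)$, however, it is of order $\epsilon\sqrt p$, whereas (4) is below $\sqrt2\,\epsilon$.

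The operations we apply to the optimum are known. Lounici [15] obtains sign recovery by thresholding the Lasso, for random noise and a stronger coherence condition. Debiasing is developed for statistical inference in [8], [9], and a rescaled correction for Gaussian designs appears in [16]. The gain from projecting out a correct atom is due to [11]. To our knowledge, the new elements are Lemma 3, the resulting exact minimax property of (3), and the attainment of the exhaustive-search levels by polynomially many convex programs.

### C. Extensions

The first extension concerns the $\ell_2$ error. Let $\tilde x$ keep the $p$ entries of largest magnitude in $y=y(h_{2p,g})$, and let $K$ be the union of the supports of $\tilde x$ and $x_o$. Best $p$-term approximation gives $\|(y-\tilde x)_K\|_2\le\|(y-x_o)_K\|_2$. Theorem 1 with $k=2p$ then yields

$$\|\tilde x-x_o\|_2\le2\epsilon/\sqrt\Delta.$$

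This is the bound that Donoho, Elad and Temlyakov [6] prove for the combinatorial search for the sparsest explanation.

The second concerns vectors that are only approximately sparse. Let $\xi$ be the $\ell_1$ norm of $x_o$ outside its $p$ largest entries. In Lemma 3, take $D=\nu/(2\rho(1,g))$ and $\eta=(D+\xi)/g$, which satisfy (8) with $L=N$. For $h=(1+M)\eta$, we obtain

$$\|y(h)-x_o\|_\infty\le\delta+\frac{M}{\Delta}\,\xi.$$

We do not know whether a bounded number of quadratic programs can replace the list construction of Theorem 3 when $g<2$.
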